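# Correcting Time Stamp Errors Through Sleep Times and Service Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Status updating is studied with servers whose time stamp errors shrink as they rest. Since the destination sees when and in which order updates arrive, the sleep-wake schedule can itself carry corrections to earlier stamps. The best resulting trade-off between age of information (AoI) and mean squared error is determined to leading order. The errors are Gaussian with small scale $\epsilon$, the channel delays are continuous, and the destination shares randomness with the sender and may revise stamps after a finite lag. For one process, the optimum over all causal policies is a convex program. Under smooth log-convex recovery, it is solved by *waking up at a random time before a deadline*. Next, $K\to\infty$ processes are considered, with a common arrival rate and exponential recovery on the time scale of one round. If the AoI may exceed its minimum by a fixed factor, the optimal error is asymptotic to $\Psi\epsilon^2/K^2$ with an explicit $\Psi$, whereas every predetermined service order leaves an error of order at least $\epsilon^2$. The optimum depends on the recovery rates only through their mean, and is attained by serving all processes equally often.

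## I. Introduction

A destination computes the age of information (AoI) from time stamps, so its view of freshness is only as reliable as those stamps. Siddiky and Arafa [1] model servers whose stamps improve with rest, which creates a trade-off between timeliness and credibility. For one process they show that threshold-waiting, familiar from [2], is optimal. For several processes they compare round-robin with asymmetric schedules, and find numerically that a server that recovers faster should be used more often.

The destination in [1] accepts each stamp as received. The sender, however, knows the past channel delays, which are exactly what the destination needs to repair the stamps. We ask: *how credible can the stamps become if the schedule is used to correct them, with nothing added to the packets?*

Communication through timing goes back to Anantharam and Verdú [3], and packet order has been used for data hiding [4]. In the AoI literature, the closest works use update times to convey an independent message [5], or to reveal or mask energy arrivals [6], for one energy harvesting transmitter. Our coding architecture comes from causal state communication by Choudhuri, Kim and Mitra [7]: each block carries a Wyner–Ziv description [8] of the previous one. Their theorem concerns memoryless channels with exogenous states. Here the schedule also controls the size of the errors, and with many processes the age constraint gives the service order a long memory.

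We solve the problem for small Gaussian errors. For one process we find the optimal policy, and show that it strictly improves on every threshold policy that gives up AoI for credibility. For many processes with exponential recovery, we optimize scheduling and waiting *jointly*. The error falls by a factor of order $K^2$ relative to both schedules of [1], and unequal service is penalized even when the servers differ.

## II. System Model and Problem Formulation

We use the model of [1] with $K$ processes of common Poisson rate $\lambda$, and number all transmissions consecutively. Every process starts with a fresh sample: $S_0=D_0=Y_0=0$. At time $D_{i-1}$ the sender picks a process $k_i$ and a waiting time $W_i\ge0$. The sampling and delivery times are
$$S_i=D_{i-1}+V_i,\qquad V_i=W_i+X_i,\qquad D_i=S_i+Y_i. \tag{1}$$
The $X_i$ are i.i.d. $\exp(\lambda)$. The delays $Y_i\geq 0$ are i.i.d. with mean $\mu$, finite variance, and a density of finite differential entropy. We write $\ell_0=\mu+1/\lambda$.

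Let $i^-$ be the previous transmission of process $k_i$, or $0$ if there is none. The received stamp is
$$S_i'=S_i+\epsilon Z_i,\qquad Z_i=\sqrt{h_{k_i}(R_i)}\,N_i,\qquad R_i=S_i-X_i-S_{i^-}. \tag{2}$$
Here $R_i$ is the rest time, $h_k:[0,\infty)\to(0,1]$ is continuous, and the $N_i$ are i.i.d. standard Gaussian. The sequences $X,Y,N$ are independent.

Both ends share an independent random seed $U$. Let $\mathcal F_i$ be generated by $U$ and $(X_j,Y_j,N_j)_{j\le i}$. A *scheme* chooses $(k_i,W_i)$ measurably with respect to $\mathcal F_{i-1}$, with $\mathrm EW_i^2<\infty$. It estimates $S_i$ by a function $\hat S_i$ of $U$ and $(k_j,S'_j,D_j)_{j\le i+d}$, for a finite lag $d$ of its choice. Our lower bounds cover all such schemes. In our constructions the sender uses only $U$ and past delays.

Let $\Delta_k(t)$ be the true age of process $k$, and let $J$ be an independent uniform index in $\{1,\dots,n\}$. Define
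$$\overline{\mathtt{AoI}}=\limsup_{n\to\infty}\frac{\mathrm E\int_0^{D_n}\sum_k\Delta_k(t)\,dt}{K\,\mathrm ED_n},\qquad 
\overline{\mathtt e}=\limsup_{n\to\infty}\frac1K\sum_k\mathrm E\big[(S_J-\hat S_J)^2\,\big|\,k_J=k\big]. \tag{3}$$
For the policies of [1] with $\hat S_i=S_i'$, these are the metrics of [1] averaged over processes. Our goal is to find
$$\mathcal E_K(a,\epsilon)=\inf\big\{\overline{\mathtt e}/\epsilon^2:\ \overline{\mathtt{AoI}}\le Ka\big\}. \tag{4}$$

Logarithms are natural, and $\mathsf H$ denotes entropy with respect to counting or Lebesgue measure. If $(\Gamma_j,\Lambda_j)\to(\Gamma,\Lambda)$ in distribution and $\mathrm E|\Gamma_j|$ is bounded, then
$$\limsup_j\mathsf H(\Gamma_j|\Lambda_j)\le\mathsf H(\Gamma|\Lambda). \tag{5}$$
Indeed, for a product Cauchy density $p$ we have $\mathsf H(\Gamma|\Lambda)=-\mathrm E\log p(\Gamma)-D(P_{\Gamma\Lambda}\|p\times P_\Lambda)$. The first term converges by uniform integrability, and divergence is lower semicontinuous.

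We now prepare three tools used in both settings.

**An information budget.** This argument adapts the converse of [7]. The destination equivalently observes $O_i=(k_i,V_i',Y_i')$, where
$$V_i'=S_i'-D_{i-1}=V_i+\epsilon Z_i,\qquad Y_i'=D_i-S_i'=Y_i-\epsilon Z_i.$$
Fix a horizon $n$ and replace the last $d$ estimates by the stamps, so that all estimates depend only on $(U,O^n)$. This adds $o(1)$ to the error as $n\to\infty$, since finite AoI forces every process to be served infinitely often (see after (15)).

Let $Q_i\ge0$ be the mutual information between $N_i$ and $O^n$ under the conditional law given $\mathcal F_{i-1}$. The pair $(k_i,R_i)$ is $\mathcal F_{i-1}$-measurable, so the Gaussian distortion-rate function gives
$$\mathrm E[(S_i-\hat S_i)^2|\mathcal F_{i-1}]\ge\epsilon^2h_{k_i}(R_i)e^{-2Q_i}. \tag{6}$$
Given $\mathcal F_{i-1}$ and $N_i$, the pair $(V_i',Y_i')$ is a known translate of $(X_i,Y_i)$. Hence $\mathcal F_i=\sigma(U,N^i,O^i)$, and the chain rule yields
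$$\sum_i\mathrm EQ_i=\sum_{i\le j}I(N_i;O_j|U,N^{i-1},O^{j-1})=\sum_jI(N^j;O_j|U,O^{j-1})\le\mathsf H(O^n)-n\mathsf H(X)-n\mathsf H(Y).$$
Since $\mathrm EZ_i^2\le1$, (5) gives $\mathsf H(Y_i')\le\mathsf H(Y)+o_\epsilon(1)$, uniformly over schemes and over $i$. Therefore
$$\mathrm EQ_J\le\tfrac1n\mathsf H(k^n,V'^n|Y'^n)-\log(e/\lambda)+o_\epsilon(1). \tag{7}$$

**Binning.** We use Wyner–Ziv coding with a Poisson codebook, in the spirit of [9]. Suppose the sender knows $y\in\mathbb R^m$ and the destination knows $y-z$, where $|z|^2\le mv$. Fix $q,\eta>0$ and put $s^2=mv/(e^{2q}-1)$.

From the seed, draw a fresh Poisson process on $\mathbb R^m$ with $e^{m\eta}$ expected points per ball of radius $s$. Give its points independent uniform colors from a set of size $\lceil e^{m(q+2\eta)}\rceil$. The sender reports the color of the point $y+x$ nearest to $y$. The destination looks for a unique point of that color within distance $se^{q+\eta/2}$ of $y-z$. It outputs $\hat z$ equal to $1-e^{-2q}$ times that point's displacement from $y-z$, or $\hat z=0$ if there is no unique such point.

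The vector $x$ is isotropic. Except with probability $\exp(-e^{m\eta})+2e^{-m\eta^2/2}$, we have $|x|\le s$ and $|\langle x,z\rangle|\le\eta|x||z|$. In that case
$$|b_1z+b_2x|^2\le e^\eta(b_1^2mv+b_2^2s^2)\quad\text{for all } b_1,b_2.$$
Taking $b_1=b_2=1$ shows that the correct point lies in the search ball. The expected number of other points of its color there is at most $e^{-m\eta/2}$. Taking $b_1=e^{-2q}$ and $b_2=e^{-2q}-1$ now gives
$$|z-\hat z|^2\le e^{\eta-2q}mv \tag{8}$$
except with probability $O(e^{-cm})$, where $c>0$ depends only on $\eta$. In all cases $|\hat z|^2\le e^\eta mv$.

**Timing codes.** Consider a memoryless channel with input $C$ and output $\Gamma$, and an i.i.d. random codebook of length $m$ and rate $\rho<I(C;\Gamma)$. Suppose each output $\Gamma_i$ is displaced by at most $\epsilon(|N_{i-1}|+|N_i|)$, independently of the unused codewords.

Quantize $C$ and $\Gamma$ into finitely many boxes with null boundaries, keeping the mutual information above $\rho$. Decode by joint typicality of the quantized sequences, with a small fixed tolerance. By the method of types, the probability that some wrong word passes is exponentially small. A quantized output changes only if $\Gamma_i$ is close to a boundary or its displacement is large. For small $\epsilon$, Chernoff's bound makes the fraction of such indices smaller than half the tolerance, again with exponentially small failure probability. Thus the decoding error is $O(e^{-cm})$, uniformly over all sufficiently small $\epsilon$.

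## III. The Single Process Setting

Let $K=1$, so that $R_i=Y_{i-1}+W_i$. The area under the age curve in epoch $i$ is $\frac12[(R_i+X_i+Y_i)^2-Y_{i-1}^2]$. Summing, the AoI ratio at horizon $n$ equals $(1+O(1/n))A(R_J)$, where
$$A(R)=\mu+\frac{\mathrm E(R+X)^2}{2\,\mathrm E(R+X)}=\ell_0+\frac{\mathrm ER^2}{2(\mathrm ER+1/\lambda)}. \tag{9}$$
The constraint $A(R)\le a$ is linear in the law of $R$, since it reads $\mathrm E[R^2-2(a-\ell_0)(R+1/\lambda)]\le0$. Pointwise minimization shows, as in [1], that the minimum AoI $a_{\min}$ is attained by $R=\max(Y,\xi_0)$ with $\xi_0=a_{\min}-\ell_0$.

For $a\ge a_{\min}$, we will show that (4) converges to
$$\Phi(a)=\min\ \mathrm E\big[h(R)e^{-2Q}\big]\quad\text{s.t.}\quad \mathrm EQ\le I(R;R+X|Y),\quad A(R)\le a. \tag{10}$$
The minimum is over laws of $(Y,R,Q)$ with $R\ge Y$ and $Q\ge0$, where $X$ is independent of the triple. Note that
$$I(R;R+X|Y)=\mathsf H(R+X|Y)-\log(e/\lambda)\le\log(1+\lambda\mathrm ER).$$
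If $R$ is a function of $Y$, then $Q=0$ and we recover the trade-off of [1].

We begin with the lower bound. Take feasible schemes with $\epsilon\to0$, and horizons so large that the finite-horizon AoI and normalized error exceed their limits superior by $o(1)$. By (7),
$$\mathrm EQ_J\le\mathsf H(V_J'|Y'_{J-1})-\log(e/\lambda)+o(1).$$
The age constraint bounds $\mathrm ER_J^2$, and hence $\mathrm EQ_J$. Along a subsequence, $(Y_{J-1},R_J,Q_J)$ therefore converges in distribution to some $(Y,R,Q)$, and $(V_J',Y'_{J-1})$ converges to $(R-Y+X,Y)$.

The limit is feasible in (10), by (5), Fatou's lemma and the uniform integrability of $R_J$. The function $h(r)e^{-2q}$ is bounded and continuous, so (6) gives $\liminf\mathcal E_1(a,\epsilon)\ge\Phi(a)$. The same compactness argument shows that the minimum in (10) is attained.

Next, we show that any feasible point of (10) can be approached. Write $R=r(Y,C)$ and $Q=q(Y,C)$, with $C$ uniform and independent of $Y$. If $Q=0$, it suffices to use i.i.d. $C_i$ and keep the stamps. Otherwise, lower $Q$ slightly so that it takes finitely many values and $\mathrm EQ<\rho<I(R;R+X|Y)$ for some $\rho$. This changes the objective arbitrarily little.

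Divide the samples into blocks of length $m$. Each block has a fresh codebook of rate $\rho$ with i.i.d. uniform symbols. The sender transmits a word $(C_i)$ by resting for $R_i=r(Y_{i-1},C_i)$.

Whatever the messages are, the transmitted symbols are i.i.d. and independent of the sequences $X,Y,N$. The AoI is therefore exactly $A(R)$. The channel from $C_i$ to $(Y_{i-1},V_i)$ is memoryless with mutual information $I(R;R+X|Y)$, so the timing code can be decoded from $(Y'_{i-1},V_i')$.

Group the samples of a block by the value $q$ of $q(Y_{i-1},C_i)$, and set
$$m_q=\lceil(1+\eta)m\,\mathrm P(Q=q)\rceil,\qquad v_q=\mathrm E[h(R)|Q=q].$$
With probability tending to one as $m\to\infty$, group $q$ has at most $m_q$ members and satisfies $\sum Z_i^2\le m_qv_q$. For each $q>0$, pad the group with zeros to length $m_q$ and apply binning with $y=(Y_i/\epsilon)$ and $z=(Z_i)$. The destination knows $y-z=(Y_i'/\epsilon)$. For small $\eta$ and large $m$, all the colors fit into the next block's message. We set $\hat S_i=S_i'-\epsilon\hat z_i$, with $\hat z_i=0$ when $q=0$. The lag is $2m$.

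The destination identifies the groups by computing $q(Y'_{i-1},C_i)$. Here $Z_{i-1}$ is independent of $(Y_{i-1},C_i)$, the variable $Y_{i-1}$ has a density, and translation is continuous in measure. So for fixed $m$, the groups are correct with probability tending to one as $\epsilon\to0$.

On any failure, the block's normalized squared error is at most $2\sum Z_i^2+O(m)$. By Cauchy–Schwarz, failures add $O(\sqrt{\mathrm P(\text{failure})})$ per sample. Letting $\epsilon\to0$, $m\to\infty$ and $\eta\to0$, in this order, (8) gives the error $\mathrm E[h(R)e^{-2Q}]$.

We now solve (10) when $a>a_{\min}$ and $h$ is nonincreasing, log-convex and $C^1$. This includes the exponential model of [1]. The program is convex, because mutual information is concave in the input law. Adding a small independent random wait to $\max(Y,\xi_0)$ and taking $Q=0$ satisfies both constraints strictly. Hence Lagrange multipliers exist.

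Denote the multiplier of the information constraint by $2\delta$. It is positive, since otherwise increasing $Q$ would lower the Lagrangian. Denote that of the linear age constraint by $\nu\delta$. It is also positive, since otherwise the Lagrangian would be unbounded below.

Minimizing over $Q$ gives $Q=\frac12\log^+(h(R)/\delta)$. It remains to minimize $\mathrm EG(R)-\mathsf H(R+X|Y)$, where
$$G(r)=\tfrac12\phi\big(h(r)/\delta\big)+\tfrac\nu2(r+\ell_0-a)^2,\qquad \phi(x)=\begin{cases}x,&x\le1,\\1+\log x,&x>1.\end{cases} \tag{11}$$
Since $\phi(e^x)$ is convex and increasing, $G$ is strictly convex. It is also $C^1$, with $G'(0)<0$ and $G'(r)\to\infty$. Let $\xi$ solve $G'(\xi)=\lambda$. Let $G_\xi$ equal $G$ on $[0,\xi]$ and follow the tangent at $\xi$ thereafter, and define
$$g(t)=\exp\big(G_\xi'(t)/\lambda-G_\xi(t)\big). \tag{12}$$

Integration by parts gives $-\mathrm E\log g(r+X)=G_\xi(r)$. Conditionally on $Y=y$, Gibbs' inequality and the monotonicity of $G-G_\xi$ then give
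$$\mathrm EG(R)-\mathsf H(R+X)\ge(G-G_\xi)(y)-\log\int_y^\infty g.$$
Equality holds exactly when $R\le\max(y,\xi)$ and $R+X$ has density proportional to $g$ on $[y,\infty)$.

Such an $R$ exists. Both $\lambda t-G_\xi(t)$ and $G_\xi'(t)$ are nondecreasing, and constant beyond $\xi$, so the same is true of $e^{\lambda t}g(t)$. Thus
$$P_y(dr)\ \propto\ e^{-\lambda r}\,d\big[e^{\lambda r}g(r)\mathbf 1\{r\ge y\}\big] \tag{13}$$
is a positive measure on $[y,\max(y,\xi)]$. Its convolution with $\exp(\lambda)$ has the required density.

Finally, we compare with [1]. Let $R_1=\max(Y,\xi_1)$ with $\xi_1>\xi_0$ and $A(R_1)>a_{\min}$. Toss a coin, and with probability $p$ use threshold $\xi_0$ instead. The AoI does not increase, and $\mathrm Eh(R)$ increases by at most $p$. The event $\{R+X<\xi_1\}$ has probability $cp$ for some $c>0$, and occurs only when the coin selects $\xi_0$. Its mutual information with the coin gives
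$$I(R;R+X|Y)\ge cp\log(1/p)-p.$$
Taking $Q$ equal to this constant strictly lowers the error for small $p$. The following theorem collects what we have shown.

**Theorem 1.** *In the model of Section II, $\lim_{\epsilon\to0}\mathcal E_1(a,\epsilon)=\Phi(a)$ for every $a\ge a_{\min}$. Every threshold policy $R_1=\max(Y,\xi_1)$ with $\xi_1>\xi_0$ and $A(R_1)>a_{\min}$ satisfies $\Phi(A(R_1))<\mathrm Eh(R_1)$.*

*If $a>a_{\min}$ and $h$ is nonincreasing, log-convex and $C^1$, then the optimal rest time in (10), given $Y=y$, has the law (13) for some $\delta,\nu>0$. The server wakes up immediately if $y\ge\xi$, and otherwise at a random age no later than $\xi$.*

The gain can be unbounded. For such $h$, Jensen's inequality and $\mathrm E(R+X)\le2a$ give $\Phi(a)\ge h(2a)/(2\lambda a)^2$. For large $a$, an independent wait uniform on $[a/2,a]$ is feasible and gives $\Phi(a)\le h(a/2)\big(2e/(\lambda a)\big)^2$. So for $h(x)=(1+x)^{-\gamma}$ we get $\Phi(a)=\Theta(a^{-\gamma-2})$. Uncorrected stamps have normalized error at least $h(2a)=\Theta(a^{-\gamma})$.

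## IV. The Multi-Process Setting

We now let $K\to\infty$ and $\epsilon\to0$, at arbitrary relative speeds. A round of service lasts a time of order $K$, and we put the exponential recovery of [1] on this scale:
$$h_k(x)=e^{-\alpha_kx/K},\qquad 0\le\alpha_k\le\alpha_{\max},\qquad \tfrac1K\textstyle\sum_k\alpha_k=\bar\alpha,$$
with $\alpha_{\max}$ and $\bar\alpha$ fixed. Zero-wait round-robin has AoI $(1+o(1))K\ell_0/2$, which is optimal to leading order by (15) below. Fix $a>\ell_0/2$ and define
$$\Psi(a)=\inf_T\ \frac{\exp\big(2-\bar\alpha\ell-2\mathsf H(T)\big)}{\lambda^2(1-\mu/\ell)^2}, \tag{14}$$
over variables $T\ge0$ with a density, $\ell=\mathrm ET\ge\ell_0$ and $\mathrm ET^2\le2a\ell$. The variable $T$ represents the time between updates of one process, divided by $K$.

Dowson and Wragg [10] show that whenever $\ell^2<M\le2\ell^2$, there is a density $f(t)\propto e^{b_1t-b_2t^2}$ on $[0,\infty)$ with $b_2\ge0$, mean $\ell$ and second moment $M$. It is exponential when $M=2\ell^2$. For $\ell<2a$, Gibbs' inequality shows that the best $T$ of mean $\ell$ has this density with $M=\min(2a\ell,2\ell^2)$. So (14) is a search over $\ell$ alone.

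### A. A Lower Bound for Arbitrary Scheduling and Waiting

Take any sequence of feasible schemes. It suffices to prove the bound along a subsequence. For each scheme choose a horizon $n$ divisible by $K!$, so large that the finite-horizon AoI and normalized error exceed their limits superior by at most $K^{-3}$.

*Moments.* Let $T_i=(D_i-D_{i^-})/K$, and let $KB_k$ be the time from the last delivery of process $k$ until $D_n$. An age is at least the time since the last delivery, so
$$\sum_iT_i+\sum_kB_k=D_n,\qquad \mathrm E\Big[\sum_iT_i^2+\sum_kB_k^2\Big]\le(2a+o(1))\,\mathrm ED_n. \tag{15}$$
Cauchy–Schwarz gives $\mathrm ED_n\le(2a+o(1))(n+K)$ and $\mathrm EB_k=O(\sqrt n)$. The latter holds at all large horizons, so every process is served infinitely often. Along a subsequence,
$$\mathrm ED_n/n\to\ell\in[\ell_0,2a],\qquad \mathrm ET_J\to\ell,\qquad\limsup\mathrm ET_J^2\le2a\ell.$$
Every age grows throughout each interval $(D_{i-1},D_i)$, so also $\mathrm E(D_J-D_{J-1})^2=O(K)$.

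Put $a_1=a$ if $\ell<2a$, and otherwise take any $a_1>a$. Let $f$ be the density above with $M=\min(2a_1\ell,2\ell^2)$.

*Unequal shares.* Define
$$w_k=K\,\mathrm P(k_J=k),\qquad \kappa=\mathrm E\log w_{k_J}\ge0,\qquad \theta_k=(1-w_k)/\ell.$$
The exponential density $f_0$ of mean $\ell$ has the same mass and mean as $f$. Since $\log(f/f_0)$ is concave, either $f=f_0$ or $\{f\ge f_0\}$ is a bounded interval. Subtracting from $e^{\theta t}$ its secant across that interval shows that
$$\int e^{\theta t}f\le\int e^{\theta t}f_0=\frac1{1-\theta\ell}\quad\text{for }\theta<1/\ell.$$
Hence $f_k(t)=w_ke^{\theta_kt}f(t)$ has mass at most one.

*Entropy of the order.* Fix $m$ and split the transmissions into frames of $m$, with durations $\tau_b$. Let $\tau$ be the duration of a uniformly chosen frame. Given $D^n$, draw $m$ independent uniform points in the time interval of each frame, and sort all the points as $t_1<\dots<t_n$. Put $t_0=0$ and $\tilde T_i=(t_i-t_{i^-})/K$. Then
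$$\mathsf H(k^n,t^n)\ge\mathsf H(k^n,t^n|D^n)=\mathsf H(k^n|D^n)+\frac nm\,\mathrm E\log\frac{\tau^m}{m!}.$$

The function $\prod_iK^{-1}f_{k_i}(\tilde T_i)$ of $(k^n,t^n)$ has total mass at most $(n+1)^K$. To see this, fix the number of samples of each process and sort the points by process. The sum of integrals then factors into $K$ integrals, each at most one. By Gibbs' inequality,
$$\tfrac1n\mathsf H(k^n,t^n)\le\log K-\kappa-\mathrm E[\theta_{k_J}\tilde T_J]-\mathrm E\log f(\tilde T_J)+o(1).$$

We bound the last two expectations. Each $t_i$ is within one frame duration of $D_i$, and each index $i\geq1$ occurs in at most two gaps. Thus
$$\mathrm E(\tilde T_J-T_J)^2\le4\mathrm E\tau^2/K^2=O(m^2/K).$$
Since $\log f$ is quadratic, the moment bounds give $-\mathrm E\log f(\tilde T_J)\le\mathsf H(f)+o(1)$.

The gaps $\tilde T_i$ of process $k$ sum to $D_n/K$, up to an error of at most $B_k+\max_b\tau_b/K$, whose mean is $O(\sqrt{mn})$. Since $\sum_k\theta_k=0$ and $\sum_k|\theta_k|\le2K/\ell$, we get $\mathrm E[\theta_{k_J}\tilde T_J]=O(K\sqrt{m/n})=o(1)$. Altogether,
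$$\tfrac1n\mathsf H(k^n|D^n)\le\log K+\mathsf H(f)-\kappa+\tfrac1m\log m!-\mathrm E\log\tau+o(1). \tag{16}$$

*Entropy of the idle times.* Let $\mathbf V',\mathbf V,\mathbf Y\in\mathbb R^m$ be the vectors of a uniformly chosen frame. Since $D^n$ is a function of $(V'^n,Y'^n)$,
$$\tfrac1n\mathsf H(k^n,V'^n|Y'^n)\le\tfrac1m\mathsf H(\mathbf V')+\tfrac1n\mathsf H(k^n|D^n).$$
Pass to a diagonal subsequence on which $(\mathbf V,\mathbf Y)$ converges in distribution for every $m$, and keep the same symbols for the limits. By (5), $\limsup\mathsf H(\mathbf V')\le\mathsf H(\mathbf V)$. Also, $\mathrm E\log\tau$ converges, because $\tau$ has bounded mean and dominates an $\exp(\lambda)$ variable.

In the limit, $\tau=\Sigma_V+\Sigma_Y$, where $\Sigma_V$ and $\Sigma_Y$ are the coordinate sums, and $\mathrm E\tau\le m\ell$. Given $\Sigma_V$, the first $m-1$ coordinates of $\mathbf V$ lie in a simplex of volume $\Sigma_V^{m-1}/(m-1)!$. Using $\mathsf H(\Sigma_V)\le\log(em\ell)$, and then Jensen and Cauchy–Schwarz,
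$$\begin{aligned}\mathsf H(\mathbf V)+\log m!-m\mathrm E\log\tau&\le(m-1)\,\mathrm E\log\Big(1-\frac{\Sigma_Y}\tau\Big)+O(\log m)\\&\le(m-1)\log\Big(1-\frac{(\mathrm E\sqrt{\Sigma_Y})^2}{m\ell}\Big)+O(\log m).\end{aligned}$$
As $m\to\infty$, $(\mathrm E\sqrt{\Sigma_Y})^2/m\to\mu$. Combining this with (7) and (16) gives
$$\mathrm EQ_J\le\log K+\mathsf H(f)-\kappa+\log\frac{\lambda(1-\mu/\ell)}e+o(1). \tag{17}$$

*The error.* The rest intervals of each server are disjoint subsets of $[0,D_n]$. Whatever the schedule, we therefore have $\mathrm E\log h_{k_J}(R_J)\ge-\bar\alpha\,\mathrm ED_n/n$. By (6), Jensen's inequality and (17),
$$\frac{\overline{\mathtt e}}{\epsilon^2}+K^{-3}\ge\mathrm E\frac{h_{k_J}(R_J)e^{-2Q_J}}{w_{k_J}}\ge\frac{e^{\kappa-o(1)}}{K^2}\cdot\frac{\exp\big(2-\bar\alpha\ell-2\mathsf H(f)\big)}{\lambda^2(1-\mu/\ell)^2}. \tag{18}$$
If $\ell<2a$, the last fraction is at least $\Psi(a)$. If $\ell=2a$, it tends to infinity as $a_1\downarrow a$, because the variance of $f$ vanishes.

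Now suppose the service order is predetermined, as in both schedules of [1]. Then $\mathsf H(k^n)=0$, and (7) gives $\mathrm EQ_J=O(1)$. At least half of the processes have $w_k\le2$, so $\mathrm E[T_J;\,w_{k_J}\le2]\ge\ell/2-o(1)$. Cauchy–Schwarz gives $\mathrm P(w_{k_J}\le2)\ge\ell_0/(8a)-o(1)$. The nonnegative variable $2Q_J-\log h_{k_J}(R_J)$ has bounded mean. By Markov's inequality, the middle expression in (18) is thus bounded away from zero.

### B. Cohort Scheduling with Coded Waiting

Take a feasible $T$ of finite entropy in (14). Mix its law with a small weight of a uniform law just above $\ell_0$, and then condition on a large bounded interval. At an arbitrarily small loss, we may thus assume that $T$ is bounded, $\ell>\ell_0$ and $\mathrm ET^2<2a\ell$.

Fix a small $\eta>0$, and let
$$p_j=\mathrm P\big((j-1)\eta<T\le j\eta\big),\qquad \ell_\eta=\sum_jj\eta p_j\in[\ell,\ell+\eta].$$
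Then $\mathsf H(p)\ge\mathsf H(T)-\log\eta$. Set $m_j=\lfloor K\eta p_j/\ell_\eta\rfloor$ for $j\ge2$, and $m_1=K-\sum_{j\ge2}jm_j$. A frame consists of $m=\sum_jm_j=K\eta/\ell_\eta+O(1)$ transmissions.

*The order.* At the start of a frame, *cohort* $j$ consists of the processes last served $j$ frames earlier. It has $M_j=\sum_{i\ge j}m_i$ members, and the initial cohorts are drawn uniformly from the seed. The frame serves any $m_j$ members of each cohort $j$, in any order. This preserves the cohort sizes, since $M_j-m_j=M_{j+1}$ and $m=M_1$. The number of choices is
$$\mathcal N=m!\prod_j\binom{M_j}{m_j}=\frac{(m!)^2}{\prod_jm_j!}.$$
By Stirling's formula,
$$\frac1m\log\mathcal N\ge\log\frac K{e\ell_\eta}+\mathsf H(T)-o(1).$$
The destination sees the choice exactly. The sender selects it by adding a fresh uniform key to its message, modulo $\mathcal N$.

*The waits.* Use a fresh timing code in each frame, with the input law of [3]. That is, $W=0$ with probability $1/(\lambda(\ell_\eta-\mu))$, and otherwise $W$ is exponential with mean $\ell_\eta-\mu$. Then $W+X$ is exponential with that mean, and $I(W;W+X)=\log(\lambda(\ell_\eta-\mu))$.

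For large $K$ and small $\epsilon$, the order and the waits together carry $m\rho$ nats per frame, with failure probability $O(e^{-cK})$, where
$$\rho=\log K+\mathsf H(T)+\log\frac{\lambda(1-\mu/\ell)}e-2\eta.$$
The keys and codebooks make the choices uniform and the waits i.i.d., independently of each other and of $X,Y,N$. In particular, $\mathrm P(k_i=k)=1/K$.

*The AoI.* Frame durations are i.i.d., with mean $m\ell_\eta=K\eta+O(1)$ and variance $O(K)$. Serving a member of cohort $j$ closes an epoch whose age area is at most half the squared duration of the last $j+1$ frames. For small $\eta$ and large $K$, this gives
$$\overline{\mathtt{AoI}}\le(1+o(1))\frac{\sum_jm_j(j+1)^2K^2\eta^2}{2Km\ell_\eta}\le(1+o(1))K\,\frac{\mathrm E(T+2\eta)^2}{2\ell}\le Ka.$$

*The corrections.* We ignore finitely many initial frames. For a sample $i$ from cohort $j$, let $u_i=\eta\lfloor\alpha_{k_i}(j-2)^+\rfloor$, which both ends know. Its rest time covers $j-1$ whole frames. By Chernoff's bound for the lower tail of the frame durations, $h_{k_i}(R_i)\le e^{-u_i}$ throughout a frame, except with probability $O(e^{-cK})$.

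By symmetry, the processes served from cohort $j$ form a uniform $m_j$-subset of all processes. Hoeffding's inequality for sampling without replacement [11] gives, with the same order of failure probability,
$$\frac1m\sum_iu_i\ge\bar\alpha\ell-(2\alpha_{\max}+2)\eta. \tag{19}$$

Group the samples of a frame by the value $u$ of $u_i$. The number of groups is bounded as $K\to\infty$. Pad each group with $\lceil\sqrt K\rceil$ zeros, and apply binning to $y=(Y_i/\epsilon)$ and $z=(Z_i)$ with
$$v=e^{\eta-u},\qquad q=q_0-\frac u2,\qquad q_0=\rho+\frac{\bar\alpha\ell}2-(\alpha_{\max}+4)\eta.$$
By (19), the colors require at most $m(\rho-\eta)+O(\sqrt K\log K)$ nats, so they fit into the next frame.

By the chi-square tail bound, the norm condition for binning fails with probability $O(e^{-c\sqrt K})$. All other failure probabilities are at most of this order, so by Cauchy–Schwarz failures contribute $o(K^{-2})$ per sample. Applying (8),
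$$\frac{\overline{\mathtt e}}{\epsilon^2}\le(1+o(1))e^{2\eta-2q_0}=\frac{e^{O(\eta)+o(1)}}{K^2}\cdot\frac{\exp\big(2-\bar\alpha\ell-2\mathsf H(T)\big)}{\lambda^2(1-\mu/\ell)^2}.$$
The lag is $2m=O(\eta K)$. Letting $T$ approach the infimum and $\eta\to0$ sufficiently slowly, we match (18) and obtain our second result.

**Theorem 2.** *Consider the model of Section II with $h_k(x)=e^{-\alpha_kx/K}$, where the $\alpha_k\in[0,\alpha_{\max}]$ have mean $\bar\alpha$. Fix $a>\ell_0/2$. As $K\to\infty$ and $\epsilon\to0$,*
$$K^2\,\mathcal E_K(a,\epsilon)\to\Psi(a).$$
*The limit is attained with equal expected shares of transmissions and a lag of $o(K)$ transmissions. Moreover, among schemes with $\overline{\mathtt{AoI}}\le Ka$:*

1. *Those with long-run expected shares $w_k/K$ have $\overline{\mathtt e}\ge(1-o(1))\,e^{\kappa}\,\Psi(a)\,\epsilon^2/K^2$, where $\kappa=\frac1K\sum_kw_k\log w_k$.*
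2. *Those with a predetermined service order have $\overline{\mathtt e}=\Omega(\epsilon^2)$, whatever the waiting policy and the estimator.*

Since the lag is $o(K)$, a stamp is corrected within a vanishing fraction of the mean time between updates of its process.

## V. Numerical Results

We first evaluate closed-form expressions for one process, using the parameters $\lambda=9$ and $Y\sim\exp(1)$ of [1], with $h(x)=e^{-x}$. The uncorrected policy with threshold $\xi$ has normalized error $e^{-\xi}-e^{-2\xi}/2$, and its AoI follows from (9).

For comparison, take a simple feasible point of (10). The wait is independent of $Y$, the sum $W+X$ is exponential with mean $s$, and $Q=\log(9s)$. This has AoI $2+s^2/(1+s)$ and normalized error $5/(729s^2(1+s))$, which is an upper bound on $\Phi$ at that AoI.

| Threshold $\xi$ | AoI | Error$/\epsilon^2$ | Coded, $s$ | AoI | Error$/\epsilon^2$ as $\epsilon\to0$ |
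|---|---|---|---|---|---|
| 2 | 2.18 | 0.126 | 0.5 | 2.17 | 0.0183 |
| 3 | 2.60 | 0.0485 | 1 | 2.50 | 0.00343 |
| 4 | 3.07 | 0.0181 | 1.5 | 2.90 | 0.00122 |

Even this unoptimized policy reduces the error about 7 to 15 times, at a lower AoI.

For many processes, let $a=(1+\zeta)\ell_0/2$ with $\zeta\le1$. A feasible $T$ has $\ell\le(1+\zeta)\ell_0$ and variance at most $\zeta\ell_0^2$. The Gaussian entropy bound is asymptotically attained by a Gaussian of mean $\ell_0$ and that variance, conditioned on $[0,2\ell_0]$. Hence
$$\Psi(a)\sim\frac{e}{2\pi\zeta}\,e^{-\bar\alpha\ell_0}\qquad\text{as }\zeta\downarrow0.$$
By Jensen's inequality, uncorrected zero-wait round-robin has normalized error at least $e^{-\bar\alpha\ell_0}$. To leading order, a small relative AoI increase $\zeta$ therefore divides its error by at least $2\pi\zeta K^2/e$.

## VI. Conclusion

The timeliness-credibility trade-off has been characterized for small Gaussian time stamp errors when the destination may correct stamps after a finite lag. With one process and smooth log-convex recovery, the waiting threshold of [1] becomes a deadline for a random wake-up time. With many processes and exponential recovery, the service order carries enough information to reduce the error by a factor of order $K^2$, and only the mean recovery rate matters to leading order. The exact trade-offs at fixed $\epsilon$, at fixed $K\ge2$, or under a prescribed short lag remain open.
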